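\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BH}{\mathbb{H}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
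\newcommand{\T}{\textnormal{T}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sym}{Sym}

\begin{document}

\title{Approximating the spectral norm and nuclear norm of order three tensors: A phase transition at logarithmically many slices under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral norm and nuclear norm of an $\ell\times n\times n$ tensor are computable in polynomial time for fixed $\ell$ and NP-hard in general. This paper studies where their approximability breaks down as $\ell$ grows. We show that it is governed by the ratio $\kappa=\ell/\ln n$. Sphere coverings give polynomial-time approximation schemes when $\kappa$ is bounded and an approximation factor $O(\sqrt{\kappa})$ otherwise. Assuming the randomized gap exponential time hypothesis (Gap-ETH), we prove a converse for both norms. If $\ell\le n$ and $\kappa$ tends to infinity, however slowly, then no polynomial-time algorithm achieves a constant factor. In fact, none achieves the factor $\kappa^c$, where $c>0$ depends on the degree of its running time. The covering bound is thus optimal up to its exponent over the whole range of $\ell$. The proof combines an entropy inequality for symmetric tensors, a locally simulable encoding of satisfiability, and a random compression of the slices. Under the same hypothesis, the logarithmic threshold also holds for tensors of any fixed order and for testing separability of quantum states within a constant trace distance.
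\end{abstract}

\section{Introduction}\label{sec:introduction}

A tensor of order three is a list of matrices, called its slices. With a single slice, the basic problems of linear algebra are easy. With arbitrarily many slices, most of them are NP-hard~\cite{HL13}. Hu, Jiang and Li~\cite{HJL22} asked where the transition between these two cases takes place for the spectral norm and the nuclear norm. They proved that both norms are polynomial-time computable for any fixed number of slices, and designed approximation schemes based on spherical grids. This paper lets the number of slices grow and locates the transition for approximation, under a standard hypothesis on satisfiability.

The spectral norm of $\TT\in\R^{\ell\times m\times n}$ is
\begin{equation}\label{eq:snorm}
\|\TT\|_\sigma:=\max\left\{\langle\TT,\bx\otimes\by\otimes\bz\rangle:\|\bx\|=\|\by\|=\|\bz\|=1\right\}.
\end{equation}
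Suppose that $\ell\le m\le n$. An orthogonal change of basis in the third mode reduces $n$ to at most $\ell m\le m^2$, and the slices can then be padded with zeros to square matrices. We therefore consider $\ell\times n\times n$ tensors with $\ell\le n$, and write
$$
\kappa:=\frac{\ell}{\ln n}.
$$
For a given $\bx$, problem~\eqref{eq:snorm} is a matrix problem. Searching for $\bx$ over a covering of the unit sphere yields a polynomial-time approximation scheme (PTAS) if $\kappa$ is bounded, and an approximation factor $O(\sqrt\kappa)$ if $\kappa\ge1$. This is the approach of So~\cite{S11}, Hu et al.~\cite{HJL22} and He et al.~\cite{HHJL23}.

The known lower bounds begin at a much larger $\ell$. Building on the quantum proof system of Aaronson et al.~\cite{ABDFS09}, Harrow and Montanaro~\cite{HM13} showed that a constant-factor approximation for $n\times n\times n$ tensors needs time $\exp((\ln n)^{2-o(1)})$ under the exponential time hypothesis (ETH); see also Barak et al.~\cite{BBHKSZ12}. By padding, this excludes a PTAS once $\ell\ge\exp((\ln n)^{1/2+\epsilon})$. It leaves open all $\ell$ between $\ln n$ and $\exp(\sqrt{\ln n})$, including every power of $\ln n$ above the first.

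The nuclear norm of $\TT$ is
\begin{equation}\label{eq:nnorm}
\|\TT\|_*:=\min\left\{\sum_i\|\bx_i\|\,\|\by_i\|\,\|\bz_i\|:\TT=\sum_i\bx_i\otimes\by_i\otimes\bz_i\right\}=\max_{\|\Z\|_\sigma\le1}\langle\TT,\Z\rangle.
\end{equation}
It is NP-hard to compute~\cite{FL18}, and sphere coverings approximate it with the same factors through semidefinite optimization~\cite{HJL22,HHJL23}. Lower bounds do not dualize as easily. The equivalence of dual norms due to Friedland and Lim~\cite{FL16} calls for highly accurate evaluations, which an approximation algorithm does not supply. Tang, Han and Zhang~\cite{THZ26} derive conditional lower bounds from statistical detection problems, and their bound for the nuclear norm concerns approximation by efficiently dualizable norms. The polynomial-time algorithms of Bernasconi and Malavolta~\cite{BM26} address a different notion of error, weak membership in the Frobenius norm.

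Our main result (Theorem~\ref{thm:main}) applies to both norms and to arbitrary randomized algorithms. It assumes the randomized gap exponential time hypothesis (Gap-ETH)~\cite{D16,MR17}. For every fixed $a\ge3$, it excludes algorithms with running time $n^a$ and approximation factor
$$
\kappa^{c/(a\ln^2a)},
$$
provided that this factor is at least two, where $c>0$ is a constant. Under this hypothesis, both norms thus have a PTAS when $\ell=O(\ln n)$, and neither has a polynomial-time constant-factor approximation when $\ell/\ln n\to\infty$. Beyond the threshold, every polynomial-time algorithm loses a power of $\kappa$, as the covering method does. For $\ell=n$, the theorem excludes every factor $n^{o(1)}$.

The same reduction gives the threshold for two problems on a quantum system $\C^\ell\otimes\C^n$: optimizing over separable states with a constant additive error, and testing separability within a constant trace distance (Theorem~\ref{thm:quantum}). For the second problem, NP-hardness is known for inverse polynomial error~\cite{G10}, and the bounds of~\cite{HM13} apply to membership in convex approximations of the separable set. Our result requires no convexity of the test.

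The proof has three ingredients. The first is an entropy inequality. It shows that certain symmetric tensors of order $s+k$ are exponentially far from splitting between $s$ modes and the other $k$ modes, even when $s$ is a constant and $k$ is proportional to the size of the formula. The underlying encoding follows Blier and Tapp~\cite{BT09} and Chen and Drucker~\cite{CD10}. The inequality is an analogue of birthday repetition~\cite{AIM14,MR17,M17}, and its use of the chain rule is in the tradition of~\cite{R98,BKRW17}. The second ingredient is a random projection. For this unbalanced split, it lowers the number of slices to $2^{O(s)}\ln n$. The third lets us write down a tensor of small nuclear norm without knowing a satisfying assignment. It adapts the randomized tableaux of zero-knowledge proofs~\cite{K88,DFKNS92}; Broadbent and Grilo~\cite{BG22} used local simulation for a similar purpose in the quantum marginal problem.

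The rest of the paper proceeds as follows. Section~\ref{sec:upper} fixes the notation and records the upper bounds. Section~\ref{sec:reduction} converts a formula into a pair of matrices. Section~\ref{sec:hardness} compresses these matrices to tensors with few slices and proves the hardness results. Section~\ref{sec:conclusion} contains concluding remarks.

\section{Polynomial-time approximation}\label{sec:upper}

Vectors are written in boldface, matrices in capitals, and tensors in calligraphic letters. A norm without a subscript is the Euclidean or Frobenius norm. We write $\TT=(T_1|T_2|\dots|T_\ell)$ for the slices of $\TT$, so that $\TT(\bx,\bullet,\bullet)=\sum_ix_iT_i$ and $\TT(\bullet,\by,\bz)=(\by^{\T}T_i\bz)_i$. A matrix $Z$ acting on $\R^{n_1}\otimes\R^{n_2}$ consists of blocks $Z_{ij}\in\R^{n_2\times n_2}$, and its partial traces are $\tr_1Z=\sum_iZ_{ii}$ and $\tr_2Z=(\tr Z_{ij})_{i,j}$.

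Whenever $\ell$ is a function of $n$, we assume that $\ell(n)\le n$ and that $\ell(n)$ is computable in time $O(n)$. An algorithm approximates a quantity $v$ within a factor $r\ge1$ if it returns a number in $[v/r,v]$, with probability at least $\frac23$ in the randomized case. Tensors in the input have rational entries. Running time $n^a$ means $n^a$ times a polynomial in the largest bit length of an entry.

The following upper bounds are consequences of the covering method~\cite{S11,HJL22,HHJL23}. We include the argument to display the role of $\kappa$.

\begin{proposition}\label{thm:upper}
For $0<\epsilon<1$, the spectral norm and nuclear norm of an $\ell\times n\times n$ tensor can be approximated within a factor $1+\epsilon$ in time $(2/\epsilon)^{O(\ell)}n^{O(1)}$. Both norms can also be approximated within a factor $O(1+\sqrt\kappa)$ in polynomial time.
\end{proposition}
\begin{proof}
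Let $\BS$ be a finite subset of the unit ball of $\R^\ell$ such that $\max_{\bx\in\BS}\bx^{\T}\bu\ge\tau\|\bu\|$ for all $\bu$, and let $\|\TT\|_{\BS}=\max_{\bx\in\BS}\|\TT(\bx,\bullet,\bullet)\|_\sigma$. Taking $\bu=\TT(\bullet,\by,\bz)$ and then dualizing gives
$$
\tau\|\TT\|_\sigma\le\|\TT\|_{\BS}\le\|\TT\|_\sigma
\quad\mbox{and}\quad
\|\TT\|_*\le\max_{\|\Z\|_{\BS}\le1}\langle\TT,\Z\rangle\le\frac{\|\TT\|_*}{\tau}.
$$
The middle terms require $|\BS|$ matrix spectral norms and a semidefinite program with $|\BS|$ blocks, respectively. The feasible set of the program contains the unit ball and lies in a ball of radius $n/\tau$, so the ellipsoid method applies.

Let $h=\lceil\sqrt\ell/\epsilon\rceil$ and let $\BS$ consist of the points of $\frac1h\mathbb{Z}^\ell$ in the unit ball. Rounding $(1-\frac\epsilon2)\bu/\|\bu\|$ to this lattice shows that we may take $\tau=1-\epsilon$. Comparing volumes gives $|\BS|\le(13/\epsilon)^\ell$, and the points can be enumerated coordinate by coordinate. This proves the first claim after rescaling $\epsilon$.

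For the second claim, divide the $\ell$ coordinates into at most $\lceil\kappa\rceil$ groups of size at most $\lceil\ln n\rceil$. Take the above set with $\epsilon=\frac12$ in each group, and let $\BS$ be their union. Then $|\BS|=n^{O(1)}$ and we may take $\tau=\frac12\lceil\kappa\rceil^{-1/2}$.
\end{proof}

Let us now state the hypothesis for the lower bounds. Fix $0<\epsilon_0<1$ and a positive integer $d_0$. A \emph{formula} will mean a 3-CNF formula in which each of the $N$ variables occurs in at most $d_0$ clauses. It is called \emph{far} if every assignment violates at least $\epsilon_0N$ clauses.

\begin{hypothesis}[Gap-ETH]\label{hyp:gap}
There exist $\epsilon_0$, $d_0$ and $\beta_0>0$ such that no randomized algorithm with running time $O(2^{\beta_0N})$ distinguishes satisfiable formulas from far formulas with probability at least $\frac23$.
\end{hypothesis}

This is the randomized version of the hypothesis of Dinur~\cite{D16} and Manurangsi and Raghavendra~\cite{MR17}. It is usually stated for 3-CNF formulas with $O(N)$ clauses. The bound on occurrences is then obtained by the linear-size reduction of Papadimitriou and Yannakakis~\cite{PY91}.

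\section{From satisfiability to product vectors}\label{sec:reduction}

In this section we associate two matrices $P$ and $R$ with a formula. Their inner product is always large. If the formula is satisfiable, then $R$ is an average of projectors onto product vectors $\bx\otimes\by$. If the formula is far, then $P$ nearly annihilates every product vector. All constants in this section depend only on $\epsilon_0$ and $d_0$, and no complexity hypothesis is used.

\subsection{A locally simulable system of checks}

We first express the formula over the field $\BF_5$. For each clause, take the affine form that sums its literals, a literal being $z_j$ or $1-z_j$. For each variable, take also the forms $z_j-2$, $z_j-3$ and $z_j-4$. All these forms are nonzero at $\bz\in\BF_5^N$ if and only if $\bz$ is a Boolean satisfying assignment. Each variable occurs in at most $d_1=d_0+3$ forms, and the number of forms lies between $3N$ and $d_1N$. If $h$ forms vanish at $\bz$, then replacing the non-Boolean entries of $\bz$ by zero gives an assignment violating at most $d_0h$ clauses. For a far formula, therefore, at least $\epsilon_0N/d_0$ forms vanish at every $\bz$.

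Next we hide the values of the variables. Let $t=8d_1+1$ and split each $z_j$ into \emph{shares} $z_{j1},\dots,z_{jt}$ with sum $z_j$. For each form $f=f_0+\sum_jf_jz_j$, introduce its own unknowns
$$
e_r\ \ (1\le r\le9),\qquad u_{ri}\ \ (1\le r\le8,\ 1\le i\le t),\qquad w_{ri}\ \ (1\le r\le9,\ 1\le i<t).
$$
All of these unknowns, including the shares, take values in $\BF_5$ and are called \emph{wires}. We use the abbreviations
$$
u_{0i}=f_0\,\mathbf{1}_{i=1}+\sum_jf_jz_{ji},\qquad u_{9i}=\mathbf{1}_{i=1},\qquad w_{r0}=w_{rt}=0.
$$
For $1\le r\le9$ and $1\le i\le t$, the \emph{check} in row $r$ and column $i$ is the condition
\begin{equation}\label{eq:check}
e_r\ne0\quad\mbox{and}\quad u_{ri}=e_ru_{r-1,i}+w_{ri}-w_{r,i-1}.
\end{equation}
The $b=9t$ checks of one form make up a \emph{cluster}. The total number $M$ of checks satisfies $3bN\le M\le d_1bN$. Every check is satisfiable by itself and involves at most seven wires, and every wire occurs in at most $t$ checks.

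Summing~\eqref{eq:check} over $i$ gives $\sum_iu_{ri}=e_r\sum_iu_{r-1,i}$. If all checks in the cluster of $f$ hold, then $e_1e_2\cdots e_9f(\bz)=1$ and so $f(\bz)\ne0$. Consequently, with $\epsilon_1=\epsilon_0/(d_0d_1b)$,
\begin{equation}\label{eq:far}
\mbox{for a far formula, every assignment of the wires violates at least $\epsilon_1M$ checks.}
\end{equation}

Call a set of checks \emph{small} if it contains at most eight checks from each cluster. The purpose of the construction is that a small set reveals nothing about a satisfying assignment.

\begin{lemma}\label{thm:simulate}
For every formula and every small set $U$, there is a probability distribution $\mathsf{D}_U$ on the assignments of the wires of $U$ such that the following hold.
\begin{enumerate}
\item[(i)] Every assignment in the support of $\mathsf{D}_U$ satisfies all checks in $U$.
\item[(ii)] If $U'\subseteq U$, then $\mathsf{D}_{U'}$ is the marginal of $\mathsf{D}_U$.
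\item[(iii)] The probabilities of $\mathsf{D}_U$ are rational and computable in time $2^{O(|U|)}N^{O(1)}$.
\item[(iv)] If the formula is satisfiable, then all the $\mathsf{D}_U$ are marginals of one distribution on the assignments satisfying all $M$ checks.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all shares independently and uniformly. In each cluster, select a row $r_0$ that does not meet $U$. For $r\ne r_0$, choose $e_r\in\BF_5\setminus\{0\}$ and $w_{r1},\dots,w_{r,t-1}\in\BF_5$ independently and uniformly. Use~\eqref{eq:check} to compute $u_{ri}$ for $r<r_0$ forwards from $u_{0i}$, and for $r\ge r_0$ backwards from $u_{9i}$. All checks outside row $r_0$ then hold. Let $\mathsf{D}_U$ be the resulting distribution of the wires of $U$. This gives (i). Only $O(|U|)$ of the random choices affect these wires, so enumeration gives (iii).

Fix a cluster and regard $(u_{01},\dots,u_{0t})$ as a free parameter. The distribution of the cluster's own wires that occur in $U$ depends only on the values $u_{0i}$ in the columns met by $U$. We claim that it does not depend on $r_0$. Suppose first that $\sum_iu_{0i}\ne0$. Then $\sum_iu_{r_0-1,i}$ and $\sum_iu_{r_0i}$ are both nonzero. Their ratio determines $e_{r_0}$, after which there is a unique choice of $w_{r_01},\dots,w_{r_0,t-1}$ satisfying row $r_0$. The procedure thus samples a uniformly random solution of the cluster with the given parameter, whichever $r_0$ is selected. Since $t>8$, any values in the columns met by $U$ extend to a parameter with nonzero sum. This proves the claim for every parameter. We may therefore select the same rows for $U'$ as for $U$, and (ii) follows.

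Finally, let $\bz$ be a satisfying assignment. Choose the shares uniformly subject to $\sum_iz_{ji}=z_j$ for all $j$, and then choose a uniformly random solution in each cluster independently. By the preceding paragraph, the wires of $U$ have the same conditional distribution given the shares as in the definition of $\mathsf{D}_U$. This conditional distribution involves at most $8d_1<t$ shares of each variable. Such shares are independent and uniform, which proves (iv).
\end{proof}

A \emph{label} is a pair $(v,\xi)$, where $v$ is a check and $\xi$ is an assignment of its wires that satisfies it. Let $\Omega$ be the set of labels and $D=|\Omega|$, so that $M\le D\le QM$ with $Q=5^7$. Two labels \emph{conflict}, written $\omega\sim\omega'$, if they give different values to a common wire. In particular, distinct labels of one check conflict. The conflict graph has maximum degree at most $\Delta=7tQ$. For $\bx\in\R^\Omega$ define
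$$
\varphi(\bx)=\sum_{\omega\sim\omega'}|x_\omega|\,|x_{\omega'}|,
$$
where the sum is over ordered pairs. The adjacency matrix of the graph has spectral norm at most $\Delta$, and hence
\begin{equation}\label{eq:lipschitz}
|\varphi(\bx)-\varphi(\by)|\le\Delta\,\|\bx-\by\|\,(\|\bx\|+\|\by\|).
\end{equation}

\begin{lemma}\label{thm:overlap}
There is a constant $\gamma>0$ with the following property. Suppose that the formula is far and that $U$ is a set of at least $(1-\frac{\epsilon_1}{2})M$ checks. If $\bx\in\R^\Omega$ is supported on the labels of $U$ and $\sum_\xi x_{(v,\xi)}$ has the same value for all $v\in U$, then $\varphi(\bx)\ge\gamma\|\bx\|^2$.
\end{lemma}
\begin{proof}
Assume that $\|\bx\|=1$ and let $\lambda$ be the common value. For $v\in U$, let $\omega_v$ be a label of $v$ at which $\bx$ has the largest absolute value. Any other label $\omega$ of $v$ has $x_\omega^2\le|x_\omega|\,|x_{\omega_v}|$, so the squares of all these other entries sum to at most $\varphi(\bx)$. Let $\by$ equal $\lambda$ at each $\omega_v$ and zero elsewhere. Since $\lambda-x_{\omega_v}$ is the sum of the other entries of $v$, the Cauchy--Schwarz inequality gives
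$$
\|\bx-\by\|^2\le(Q+1)\varphi(\bx).
$$

Take a maximal matching in the conflict graph on $\{\omega_v:v\in U\}$. The unmatched labels do not conflict, so they extend to an assignment of all wires. By~\eqref{eq:far}, there are at most $(1-\epsilon_1)M$ of them. At least $\epsilon_1M/2$ labels are therefore matched, and $\varphi(\by)\ge\frac{\epsilon_1}{2}M\lambda^2\ge\frac{\epsilon_1}{2}\|\by\|^2$.

Let $\tau=\epsilon_1/(48\Delta)$. If $\|\bx-\by\|\le\tau$, then $\frac12\le\|\by\|\le2$, and~\eqref{eq:lipschitz} yields $\varphi(\bx)\ge\frac{\epsilon_1}{8}-3\Delta\tau=\frac{\epsilon_1}{16}$. Otherwise $\varphi(\bx)\ge\tau^2/(Q+1)$. The lemma holds with $\gamma=\tau^2/(Q+1)$.
\end{proof}

\subsection{An entropy inequality}

We now come to the key estimate, which holds for any graph on $D$ vertices with maximum degree at most $\Delta$. A distribution on $\Omega^{s+k}$ is \emph{exchangeable} if it is invariant under permutations of the entries. We write a tuple as $(X,Y)$ with $X\in\Omega^s$ and $Y\in\Omega^k$. For a distribution $q$ on $\Omega$, the unit vector $\sqrt q$ is defined entrywise.

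The idea is as follows. If $X$ and $Y$ were nearly independent, then exchangeability would make the entries of $Y$ behave like fresh samples from the distribution of an entry of $X$. Their neighbors would soon carry probability of order $k/D$ under that distribution. Each of the $s$ entries of $X$ must avoid these neighbors, at a total cost of order $sk/D$ in entropy.

\begin{lemma}\label{thm:entropy}
Let $1\le s\le k\le D$ and $k\ge32\Delta^2/\gamma^2$. Let $\mu$ be an exchangeable distribution on $\Omega^{s+k}$ supported on tuples without conflicting entries. Suppose that the conditional distribution $q$ of the last entry, given any values of all other entries that have positive probability, satisfies $\varphi(\sqrt q)\ge\gamma$. Then all unit vectors $\bx\in\R^{\Omega^s}$ and $\by\in\R^{\Omega^k}$ satisfy
$$
\sum_{X,Y}\sqrt{\mu(X,Y)}\,|x_X|\,|y_Y|\le\exp\left(-\frac{\gamma^2sk}{384\Delta^2D}\right).
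$$
\end{lemma}
\begin{proof}
We may assume that the sum is positive and write it as $e^{-L/2}$, where $L\ge0$ by the Cauchy--Schwarz inequality. Define two probability distributions by
$$
\nu(X,Y)=x_X^2y_Y^2\quad\mbox{and}\quad\pi=e^{L/2}\sqrt{\mu\nu}.
$$
Their relative entropies satisfy
\begin{equation}\label{eq:kl}
\KL(\pi\,\|\,\mu)+\KL(\pi\,\|\,\nu)=\sum\pi\ln\frac{\pi^2}{\mu\nu}=L.
\end{equation}
All expectations below are taken under $\pi$.

For $1\le i\le s$ and $1\le j\le k$, condition on the history $(X_1,\dots,X_{i-1},Y_1,\dots,Y_{j-1})$. Let $\pi^X_{ij}$ and $\pi^Y_{ij}$ be the conditional distributions of $X_i$ and $Y_j$ under $\pi$. Let $p_i$ be the conditional distribution of $X_i$ under $\nu$, which depends only on $X_1,\dots,X_{i-1}$. By exchangeability, $X_i$ and $Y_j$ have the same conditional distribution under $\mu$, which we call $q_{ij}$. It is a mixture of the conditional distributions in the hypothesis. As $q\mapsto\varphi(\sqrt q)$ is concave, we have $\varphi(\sqrt{q_{ij}})\ge\gamma$.

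Apply the chain rule for relative entropy first in the order $Y_1,\dots,Y_{j-1},X_1,\dots,X_s$, and then in the order $X_1,\dots,X_{i-1},Y_1,\dots,Y_k$. Together with~\eqref{eq:kl}, this gives
\begin{align*}
\sum_{i=1}^s\E\left[\KL(\pi^X_{ij}\,\|\,q_{ij})+\KL(\pi^X_{ij}\,\|\,p_i)\right]&\le L\quad\mbox{for every }j,\\
\sum_{j=1}^k\E\KL(\pi^Y_{ij}\,\|\,q_{ij})&\le L\quad\mbox{for every }i.
\end{align*}
Recall that $\|\sqrt p-\sqrt q\|^2\le\KL(p\,\|\,q)$. By the triangle inequality, the expectation of
$$
h_{ij}:=\left\|\sqrt{p_i}-\sqrt{q_{ij}}\right\|^2+\Big\|\sqrt{\pi^Y_{ij}}-\sqrt{q_{ij}}\Big\|^2,
$$
averaged over $i$ and $j$, is at most $\frac{2L}{s}+\frac Lk\le\frac{3L}{s}$. Fix an $i$ for which the average over $j$ is at most $\frac{3L}{s}$, and omit this index from now on. Let $\alpha=\frac{6L}{s}$ and call step $j$ \emph{good} if $h_j\le\alpha$. This event is determined by the history at step $j$. By Markov's inequality, the expected number of good steps is at least $\frac k2$.

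Since $\frac L2=\frac{\alpha s}{12}$, it remains to prove that
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{\gamma^2k}{32\Delta^2D}.
\end{equation}
As $k\le D$, we may assume that $\alpha\le\gamma^2/(16\Delta^2)$. For $1\le j\le k+1$, let $C_j$ be the set of labels conflicting with at least one of $Y_1,\dots,Y_{j-1}$, and put
$$
\bar p(\omega)=\min\left\{p(\omega),\frac1D\right\},\qquad\Phi_j=\sum_{\omega\in C_j}\bar p(\omega).
$$
The sequence $\Phi_j$ starts at zero and has increments in $[0,\Delta/D]$. The distribution $q_j$ vanishes on $C_j$, so at a good step $\Phi_j\le\|\sqrt p-\sqrt{q_j}\|^2\le\alpha$. Considering the last good step, we obtain
\begin{equation}\label{eq:potential}
\sum_{j\text{ good}}(\Phi_{j+1}-\Phi_j)\le\alpha+\frac{\Delta}{D}.
\end{equation}

Let us bound the increment at a good step from below. Setting the entries of $\sqrt p$ on $C_j$ to zero does not increase its distance to $\sqrt{q_j}$. The resulting vector and $\sqrt{\pi^Y_j}$ are thus both within $\sqrt\alpha$ of $\sqrt{q_j}$. Since the adjacency matrix has spectral norm at most $\Delta$,
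$$
\sum_{\omega\sim\omega',\ \omega'\notin C_j}\sqrt{\pi^Y_j(\omega)\,p(\omega')}\ge\varphi(\sqrt{q_j})-2\Delta\sqrt\alpha\ge\frac\gamma2.
$$
Now $p(\omega')\le\bar p(\omega')(1+Dp(\omega'))$ and $\sum_{\omega\sim\omega'}(1+Dp(\omega'))\le2\Delta D$. The Cauchy--Schwarz inequality therefore gives
$$
\E\left[\Phi_{j+1}-\Phi_j\mid\mbox{history}\right]=\sum_{\omega\sim\omega',\ \omega'\notin C_j}\pi^Y_j(\omega)\,\bar p(\omega')\ge\frac{\gamma^2}{8\Delta D}.
$$
Taking expectations in~\eqref{eq:potential} yields $\frac{\gamma^2k}{16\Delta D}\le\alpha+\frac\Delta D$. By the lower bound on $k$, the term $\frac\Delta D$ is at most half of the left side. This proves~\eqref{eq:alpha}.
\end{proof}

\subsection{A projector and a moment matrix}

We can now construct the two matrices. Let $\BH_j\subseteq\R^{\Omega^j}$ be the space of symmetric tensors of order $j$. The matrices will act on $\BH_s\otimes\BH_k$, with $k$ a small fraction of $N$.

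\begin{proposition}\label{thm:pair}
There are constants $0<c_1\le1$, $C_1\ge2$ and $0<\delta_0\le c_1/16$ such that the following holds for all sufficiently large $N$. Given a formula, a number $\delta\in[N^{-1/2},\delta_0]$ and an integer $1\le s\le\delta N$, let $n_0=\delta^{-C_1\delta N}$. There are symmetric matrices $P$ and $R$ on $\R^{n_1}\otimes\R^{n_2}$ with $n_1n_2\le n_0$ such that
\begin{enumerate}
\item[(i)] $P$ is an orthogonal projector and $\|\tr_1P\|_\sigma\le\delta^{-2s}$;
\item[(ii)] if the formula is far, then $\|P(\bx\otimes\by)\|\le e^{-c_1\delta s}$ for all unit vectors $\bx$ and $\by$;
\item[(iii)] if the formula is satisfiable, then $R$ is a convex combination of matrices $(\bx\otimes\by)(\bx\otimes\by)^{\T}$ with unit vectors $\bx$ and $\by$;
\item[(iv)] $\tr R=1$ and $\tr(PR)\ge e^{-8\delta^2s}$.
\end{enumerate}
Both matrices can be computed to $h$ bits in time $n_0h^{O(1)}$, and whether $R$ is positive semidefinite can be decided in time $O(n_0)$.
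\end{proposition}
\begin{proof}
Let $k=\lceil\delta N\rceil\le2\delta N$, so that $bk\le\delta M$. Call a tuple of checks \emph{sparse} if at most two of its entries, counted with multiplicity, lie in any one cluster. A tuple of labels is sparse if its tuple of checks is sparse. Let $\BV$ be the space of all $\W\in\BH_{s+k}$ such that
\begin{enumerate}
\item[(a)] $\W(Z)=0$ unless $Z$ is sparse and has no conflicting entries;
\item[(b)] for each sparse $Z\in\Omega^{s+k-1}$, the sum $\sum_\xi\W(Z,(v,\xi))$ has the same value for all checks $v$ that can be appended to $Z$ while keeping it sparse.
\end{enumerate}
Let $n_1=\dim\BH_s$ and $n_2=\dim\BH_k$, and let $P$ be the orthogonal projector of $\BH_s\otimes\BH_k$ onto its subspace $\BV$.

For (i), denote the orthogonal projector onto symmetric tensors by $\sym$. For $\by\in\BH_j$, the tensor $\sym(\be_\omega\otimes\by)$ is the average over the $j+1$ positions of the factor $\be_\omega$. It follows that
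$$
\sum_{\omega\in\Omega}\|\sym(\be_\omega\otimes\by)\|^2=\sum_{\omega\in\Omega}\langle\be_\omega\otimes\by,\sym(\be_\omega\otimes\by)\rangle=\frac{D+j}{j+1}\|\by\|^2.
$$
Applying this identity $s$ times and using $\BV\subseteq\BH_{s+k}$, we obtain for $\by\in\BH_k$
$$
\by^{\T}(\tr_1P)\by\le\sum_{X\in\Omega^s}\|\sym(\be_X\otimes\by)\|^2\le\left(1+\frac Dk\right)^s\|\by\|^2.
$$
Since $D=O(N)$, we have $1+D/k\le\delta^{-2}$ if $\delta_0$ is small enough.

For (ii), let $\W\in\BV$ have norm one and let $\mu(Z)=\W(Z)^2$. This distribution is exchangeable and avoids conflicts. A sparse $Z\in\Omega^{s+k-1}$ has two entries in at most $k$ clusters, so all but at most $bk\le\delta M$ checks can be appended to it. If $\delta_0\le\epsilon_1/2$, then (a) and (b) allow us to apply Lemma~\ref{thm:overlap} to the vector $\W(Z,\bullet)$. Hence $\mu$ satisfies the hypotheses of Lemma~\ref{thm:entropy} for large $N$. As $k/D\ge\delta/(Qd_1b)$, we get $\langle\W,\bx\otimes\by\rangle\le e^{-c_1\delta s}$ for a constant $c_1$. Maximizing over $\W$ proves (ii).

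Let us turn to $R$. Let $m_j$ be the number of sparse $j$-tuples of checks. The checks occurring in at most four sparse tuples of labels form a small set $U$. Write $\mathsf{D}[\,\cdots]$ for the probability under $\mathsf{D}_U$ that the assignment agrees with every label in these tuples. For $X,X'\in\Omega^s$ and $Y,Y'\in\Omega^k$, define
$$
R_{(X,Y),(X',Y')}=\frac{\mathsf{D}[X,Y,X',Y']}{m_sm_k}
$$
if each of the four tuples is sparse, and let the entry be zero otherwise. The entries are invariant under permutations within each tuple. Thus $R$ acts on $\BH_s\otimes\BH_k$ and vanishes on its orthogonal complement.

An assignment satisfying all checks agrees with exactly $m_j$ sparse $j$-tuples of labels. Let $\bx$ and $\by$ be the normalized indicator vectors of these tuples for $j=s$ and $j=k$. If the formula is satisfiable, then $R$ is the average of $(\bx\otimes\by)(\bx\otimes\by)^{\T}$ under the distribution in Lemma~\ref{thm:simulate}(iv). This proves (iii).

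For (iv), the formula is arbitrary. By Lemma~\ref{thm:simulate}(i), the numbers $\mathsf{D}[X,Y]$ sum to one over all labelings of two fixed sparse tuples of checks. Therefore $\tr R=1$. Let $\Pi$ be the coordinate projector onto the pairs $(X,Y)$ whose concatenation is sparse. A nonzero column of $\Pi R$ is a multiple of the tensor that equals $\mathsf{D}[Z,X',Y']$ at sparse $Z\in\Omega^{s+k}$ and vanishes elsewhere. This tensor is symmetric and satisfies (a). It satisfies (b) by Lemma~\ref{thm:simulate}(i) and (ii). Hence $P\Pi R=\Pi R$, where $P$ is extended by zero to $\R^{\Omega^{s+k}}$. We also have $P\Pi=P$ by (a), so
\begin{equation}\label{eq:trace}
\tr(PR)=\tr(\Pi R)=\frac{m_{s+k}}{m_sm_k}\ge\prod_{j=k}^{k+s-1}\frac{m_{j+1}}{Mm_j}.
\end{equation}
Consider a uniformly random sparse $j$-tuple of checks with $j\le2k$. Given all entries but one, the remaining entry is uniform on at least $M-bk\ge M/2$ checks. Two specified entries therefore lie in one cluster with probability at most $2b/M$, and the expected number of clusters containing two entries is at most $bj^2/M$. A check can be appended unless it lies in such a cluster. Thus
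$$
\frac{m_{j+1}}{Mm_j}\ge1-\frac{b^2j^2}{M^2}\ge1-4\delta^2\ge e^{-8\delta^2},
$$
and (iv) follows from~\eqref{eq:trace}.

Finally, $n_1\le n_2=\binom{D+k-1}{k}\le(e\delta^{-2})^{2\delta N}$. The indicator vectors of the orbits under permutations form an orthogonal basis of $\BH_j$, indexed by multisets, and their squared norms are multinomial coefficients. In the product of these bases, $\BV$ is defined by an integer linear system of size $(n_1n_2)^{O(1)}$, so $P$ is obtained by rational linear algebra. The entries of $R$ are rational and computable in time $2^{O(k)}N^{O(1)}$ by Lemma~\ref{thm:simulate}(iii). Passing to orthonormal bases only requires diagonal scalings by square roots of integers. In particular, $R$ is congruent to an explicit rational symmetric matrix, whose semidefiniteness can be tested exactly. All of this takes time $\delta^{-O(\delta N)}h^{O(1)}$, and it suffices to choose $C_1$ large enough.
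\end{proof}

We remark that the exponent in (iv) is quadratic in $\delta$ while that in (ii) is linear. This difference creates the gap. It is the reason for allowing two entries of a sparse tuple in a cluster, since allowing only one would make both exponents linear.

\section{Hardness of approximation}\label{sec:hardness}

A matrix whose rows are indexed by $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ can be viewed as a tensor of order three, with its $n_1$ block rows as slices. In this way, Proposition~\ref{thm:pair}(ii) bounds the tensor spectral norm of $P$, and (iii) bounds the tensor nuclear norm of $R$. However, for fixed $s$ and $\delta$ the number of slices is of order $N^s$, whereas $\ln n_0$ is of order $N$. We first remove this excess.

\subsection{Reducing the number of slices}

For $\TT=(T_1|T_2|\dots|T_{n_1})$ and $G=(g_{ij})\in\R^{\ell\times n_1}$, let $G\TT$ be the tensor whose $i$th slice is $\sum_jg_{ij}T_j$. The next lemma combines two standard Gaussian inequalities.

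\begin{lemma}\label{thm:compress}
Let the entries of $G\in\R^{\ell\times n_1}$ be independent and uniform on $\{\pm1/\sqrt\ell\}$.
\begin{enumerate}
\item[(i)] If $\TT\in\R^{n_1\times n_2\times n_3}$ and both $\sum_jT_jT_j^{\T}$ and $\sum_jT_j^{\T}T_j$ have spectral norm at most $\lambda^2$, then
$$
\E\|G\TT\|_\sigma\le\sqrt{\frac\pi2}\left(\|\TT\|_\sigma+\lambda\sqrt{\frac{2\ln(n_2+n_3)}{\ell}}\right).
$$
\item[(ii)] For $Z\in\R^{n_1\times n_1}$, the variable $\tr(GZG^{\T})$ has mean $\tr Z$ and variance at most $2\|Z\|^2/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H\in\R^{\ell\times n_1}$ and $\bg\in\R^{n_1}$ have independent standard normal entries. Conditioning on the signs of $H$ and applying Jensen's inequality gives $\E\|G\TT\|_\sigma\le\sqrt{\pi/(2\ell)}\,\E\|H\TT\|_\sigma$. Chevet's inequality, in the form due to Gordon~\cite{G85}, states that every compact $\BS\subseteq\R^{n_1}$ satisfies
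$$
\E\max_{\bu\in\BS}\|H\bu\|\le\sqrt\ell\,\max_{\bu\in\BS}\|\bu\|+\E\max_{\bu\in\BS}\bg^{\T}\bu.
$$
For $\BS=\{\TT(\bullet,\by,\bz):\|\by\|=\|\bz\|=1\}$, it reads $\E\|H\TT\|_\sigma\le\sqrt\ell\,\|\TT\|_\sigma+\E\|\sum_jg_jT_j\|_\sigma$. The bound for matrix Gaussian series~\cite[Theorem 4.1.1]{T15} says that the last expectation is at most $\lambda\sqrt{2\ln(n_2+n_3)}$. This proves (i).

For (ii), $\tr(GZG^{\T})-\tr Z$ is the average of $\ell$ independent copies of $\sum_{i<j}\varsigma_i\varsigma_j(z_{ij}+z_{ji})$, where the $\varsigma_i$ are independent uniform signs. Each copy has mean zero and variance $\sum_{i<j}(z_{ij}+z_{ji})^2\le2\|Z\|^2$.
\end{proof}

The original number of slices does not appear in (i). What matters is $\lambda$. For the tensor formed by $P$, the two sums in (i) are $\tr_1P$ and $P$, so Proposition~\ref{thm:pair}(i) allows us to take $\lambda=\delta^{-s}$, independently of $N$.

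\subsection{The spectral norm and the nuclear norm}

We apply the same random matrix to $P$ and $R$. Their inner product then passes a bound on either norm to the other.

\begin{lemma}\label{thm:reduce}
Let $N$, $\delta$ and $n_0$ be as in Proposition~\ref{thm:pair}, with $N$ sufficiently large. Let $n$ and $\ell$ be integers with $n_0\le n\le2n_0$ and $1\le\ell\le n$, and suppose that
\begin{equation}\label{eq:gap}
1\le r\le10^{-6}\,\kappa^{c_2\delta/\ln(1/\delta)},\quad\mbox{where }\kappa=\frac{\ell}{\ln n}\mbox{ and }c_2=\frac{c_1}{8C_1}.
\end{equation}
Then satisfiable formulas can be distinguished from far formulas with probability at least $0.9$, in time $n^{O(1)}$, using one approximation within a factor $r$ of the spectral norm of an $\ell\times n\times n$ tensor with $O(\ln n)$-bit entries. The same holds for the nuclear norm.
\end{lemma}
\begin{proof}
Let $u=\ln\kappa/(C_1\ln(1/\delta))$. Condition~\eqref{eq:gap} says that $e^{c_1\delta u/8}\ge10^6r$. In particular $u\ge100$, and we can choose an integer $s\in[\frac u4,\frac u2]$. Since $\kappa\le n\le n_0^2$, we have $s\le\delta N$. Put $\eta=e^{-c_1\delta s}$ and $\theta=e^{-8\delta^2s}$. From $C_1\ge2$ and $\delta\le c_1/16$ we get
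\begin{equation}\label{eq:parameters}
\kappa^{-1/4}\le\delta^s\le\eta\quad\mbox{and}\quad\frac\theta\eta\ge e^{c_1\delta s/2}\ge10^6r.
\end{equation}

Compute $P$ and $R$ by Proposition~\ref{thm:pair}. If $R$ is not positive semidefinite, then the formula is unsatisfiable and we are done. Otherwise, draw $G$ as in Lemma~\ref{thm:compress}, and let $\A$ and $\B$ be the $\ell\times n_2\times n_1n_2$ tensors formed by the matrices $(G\otimes I)P$ and $(G\otimes I)R$, respectively.

We have $\langle\A,\B\rangle=\tr(GZG^{\T})$ with $Z=\tr_2(RP)$. A partial trace does not increase the matrix nuclear norm, so $\|Z\|\le\|RP\|_*\le\tr R=1$. Moreover, $\tr Z\ge\theta$, and $\ell\theta^2\ge\ln n$ by~\eqref{eq:parameters}. Lemma~\ref{thm:compress}(ii) and Chebyshev's inequality show that
\begin{equation}\label{eq:product}
\|\A\|_\sigma\|\B\|_*\ge\langle\A,\B\rangle\ge\frac\theta2
\end{equation}
with probability at least $1-8/\ln n$.

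If the formula is satisfiable, then $\B$ is an average of rank-one tensors $(G\bx)\otimes\by\otimes(\bx\otimes\by)$ over unit vectors $\bx$ and $\by$ that do not depend on $G$. As $\E\|G\bx\|\le1$, we have $\E\|\B\|_*\le1$. By Markov's inequality,~\eqref{eq:parameters} and~\eqref{eq:product}, with probability at least $0.9$,
$$
\|\B\|_*\le100\quad\mbox{and}\quad\|\A\|_\sigma\ge\frac{\theta}{200}\ge5000\,r\eta.
$$

If the formula is far, then the tensor formed by $P$ has spectral norm at most $\eta$. Since $n_2+n_1n_2\le n^2$, Lemma~\ref{thm:compress}(i) and~\eqref{eq:parameters} give
\begin{equation}\label{eq:compressed}
\E\|\A\|_\sigma\le\sqrt{\frac\pi2}\left(\eta+\frac{2\delta^{-s}}{\sqrt\kappa}\right)\le4\eta.
\end{equation}
Hence, with probability at least $0.9$,
$$
\|\A\|_\sigma\le400\,\eta\quad\mbox{and}\quad\|\B\|_*\ge\frac{\theta}{800\,\eta}\ge1250\,r.
$$

Pad both tensors with zeros to the size $\ell\times n\times n$, which preserves their norms. Round the entries to rationals with error at most $n^{-5}$. This changes each norm by at most $n^{-2}\le\eta$. An approximation within a factor $r$ then separates the two cases, using a threshold between $500\eta$ and $4000\eta$ for the spectral norm of $\A$, or the threshold $500$ for the nuclear norm of $\B$.
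\end{proof}

Choosing $\delta$ according to the running time, we arrive at the main result.

\begin{theorem}\label{thm:main}
Assume Gap-ETH (Hypothesis~\ref{hyp:gap}). There is a constant $c>0$ such that the following holds for every fixed $a\ge3$ and every function $\ell(n)\le n$ computable in time $O(n)$. If
$$
r(n):=\left(\frac{\ell(n)}{\ln n}\right)^{c/(a\ln^2a)}\ge2
$$
for all sufficiently large $n$, then no randomized algorithm with running time $n^a$ approximates the spectral norm of $\ell(n)\times n\times n$ tensors within a factor $r(n)$. The same holds for the nuclear norm.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. By taking the median of a constant number of runs, we may assume that it succeeds with probability at least $0.9$. Let $\delta=1/\lceil Ca\ln a\rceil$, where $C$ is a large constant independent of $a$, and choose $n\in[n_0,2n_0]$. The procedure of Lemma~\ref{thm:reduce}, including the call to the algorithm, takes time
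$$
n^{O(a)}=\exp\left(O\left(a\delta\ln\frac1\delta\right)N\right)=\exp\left(O\left(\frac{\ln C}{C}\right)N\right).
$$
Fix $C$ so that $\delta\le\delta_0$ and this time is $O(2^{\beta_0N})$. There is then a constant $c>0$ such that $c_2\delta/\ln(1/\delta)\ge21c/(a\ln^2a)$ for all $a\ge3$. The upper bound on $r$ in~\eqref{eq:gap} is at least $10^{-6}r(n)^{21}\ge r(n)$, since $r(n)\ge2$. Lemma~\ref{thm:reduce} therefore applies for all large $N$, contradicting Gap-ETH.
\end{proof}

Together with Proposition~\ref{thm:upper}, this locates the transition.

\begin{corollary}\label{thm:dichotomy}
For both the spectral norm and the nuclear norm of $\ell(n)\times n\times n$ tensors, the following hold.
\begin{enumerate}
\item[(i)] If $\kappa$ is bounded, then there is a PTAS.
\item[(ii)] If $\kappa\to\infty$, then the factor $O(\sqrt\kappa)$ is achievable in polynomial time. Under Gap-ETH, no randomized polynomial-time algorithm achieves a factor $\kappa^{o(1)}$, and in particular none achieves a constant factor.
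\end{enumerate}
\end{corollary}

The gap version of ETH is needed to get as close as this to $\ln n$. The ordinary randomized ETH, which asserts that 3-SAT requires randomized time exponential in the number of variables, still gives the following.

\begin{corollary}\label{thm:eth}
Assume the randomized ETH. There is a constant $C$ such that, if $\ell(n)\ge\exp((\ln\ln n)^C)$ for all large $n$, then neither norm of $\ell(n)\times n\times n$ tensors can be approximated within a constant factor in randomized polynomial time.
\end{corollary}
\begin{proof}
By the sparsification lemma~\cite{IPZ01}, it suffices to decide 3-SAT instances with $N'$ variables and $O(N')$ clauses in time $2^{o(N')}$. Dinur's PCP theorem~\cite{D07}, followed by~\cite{PY91}, maps such an instance to a formula with $N=N'(\ln N')^{O(1)}$ variables, which is satisfiable or far according to the answer. Here $\epsilon_0$ and $d_0$ are absolute constants. Take $\delta=(\ln N)^{-C'}$ with $C'$ so large that $n_0=2^{o(N')}$. Then $\ln\ln n=\Theta(\ln N)$, and for $C=C'+2$ the upper bound on $r$ in~\eqref{eq:gap} tends to infinity. Now apply Lemma~\ref{thm:reduce}.
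\end{proof}

\subsection{Higher-order tensors}

The definitions~\eqref{eq:snorm} and~\eqref{eq:nnorm} extend to order $d$ by using outer products of $d$ vectors. The threshold is then decided by the third largest dimension.

\begin{corollary}\label{thm:higher}
Fix $d\ge3$ and consider tensors of size $\ell_1(n)\times\dots\times\ell_{d-2}(n)\times n\times n$ with $\ell_1\le\dots\le\ell_{d-2}\le n$. Corollary~\ref{thm:dichotomy} holds for these tensors with $\kappa=\ell_{d-2}/\ln n$ and with $O(\kappa^{(d-2)/2})$ in place of $O(\sqrt\kappa)$.
\end{corollary}
\begin{proof}
For the algorithms, apply the coverings of Proposition~\ref{thm:upper} to the first $d-2$ modes, one after another. Their sizes multiply, and so do their constants $\tau$. For the lower bound, map a tensor $\TT$ of order three to $\be_1\otimes\dots\otimes\be_1\otimes\TT$, which has the same spectral norm and nuclear norm.
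\end{proof}

\subsection{Separability of quantum states}

A \emph{state} on $\C^\ell\otimes\C^n$ is a positive semidefinite matrix of trace one. It is \emph{separable} if it is a convex combination of projectors onto product vectors. The trace distance between states $S$ and $S'$ is $\frac12\|S-S'\|_*$, which equals the maximum of $\tr(W(S-S'))$ over $O\preceq W\preceq I$. Let $h(W)$ be the maximum of $\tr(WS)$ over separable states $S$. For a fixed $0<\epsilon<\frac12$, consider two promise problems on $\C^{\ell(n)}\otimes\C^n$.
\begin{itemize}
\item \emph{Best separable state.} Given $O\preceq W\preceq I$, decide whether $h(W)\ge1-\epsilon$ or $h(W)\le\epsilon$.
\item \emph{Separability.} Given a state, decide whether its trace distance to the separable states is at most $\epsilon$ or at least $1-\epsilon$.
\end{itemize}

\begin{theorem}\label{thm:quantum}
Fix $0<\epsilon<\frac12$. If $\ell(n)=O(\ln n)$, then both problems can be solved in polynomial time. If $\ell(n)/\ln n\to\infty$, then under Gap-ETH neither can be solved in randomized polynomial time.
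\end{theorem}
\begin{proof}
For $\ell=O(\ln n)$, the lattice construction in Proposition~\ref{thm:upper}, normalized, gives a net $\BS$ of polynomial size on the unit sphere of $\C^\ell=\R^{2\ell}$ with any fixed accuracy. The separable states of the form $\sum_{\bx\in\BS}\bx\bx^*\otimes Y_{\bx}$ with $Y_{\bx}\succeq O$ approximate all separable states to the same order of accuracy. Over this set, both problems are semidefinite programs of polynomial size.

For the lower bound, let $\zeta>0$ be small compared with $\epsilon$. Let $s=\lceil\ln(1/\zeta)/(c_1\delta)\rceil$, where the constant $\delta$ is so small that $8\delta^2s\le\zeta$. Take $P$ and $R$ from Proposition~\ref{thm:pair} and choose $n\in[n_0,2n_0]$. As before, we may assume that $R\succeq O$. With $G$ as in Lemma~\ref{thm:compress}, let $J=G\otimes I$ and $A=JP$, and define
$$
W=A(A^{\T}A+\zeta I)^{-1}A^{\T},\qquad S=\frac{JRJ^{\T}}{\tr(JRJ^{\T})}.
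$$
By Lemma~\ref{thm:compress}(ii) applied to $\tr_2R$, the denominator is at least $\frac12$ with probability at least $1-8/\ell$. A singular value decomposition of $A$ shows that
$$
O\preceq W\preceq I,\qquad W\preceq\zeta^{-1}AA^{\T},\qquad A^{\T}(I-W)A\preceq\zeta I.
$$
Writing $J=A+J(I-P)$, we obtain
$$
\tr\left((I-W)JRJ^{\T}\right)=\big\|(I-W)^{1/2}JR^{1/2}\big\|^2\le2\zeta+2\big\|J(I-P)R^{1/2}\big\|^2.
$$
The last squared norm has expectation $\tr((I-P)R)\le8\delta^2s\le\zeta$. For large $N$, it follows that $\tr(WS)\ge1-404\zeta$ with probability at least $0.98$.

If the formula is satisfiable, then $S$ is separable, and so $h(W)\ge1-404\zeta$. Suppose that it is far. The first inequality of~\eqref{eq:compressed} remains valid, with $\eta\le\zeta$. Since $\delta$ and $s$ are constants and $\kappa\to\infty$, the tensor $\A$ formed by $A$ has $\E\|\A\|_\sigma\le2\zeta$ for large $N$. Splitting complex unit vectors into real and imaginary parts gives $\|A^{\T}(\bx\otimes\by)\|\le2\|\A\|_\sigma$. With probability at least $0.99$, therefore,
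$$
h(W)\le4\zeta^{-1}{\|\A\|_\sigma}^2=O(\zeta).
$$
On both events together, the trace distance from $S$ to every separable state is at least $\tr(WS)-h(W)=1-O(\zeta)$.

Pad the second factor with zeros to dimension $n$, and round $W$ and $S$ to valid rational inputs with error $O(\zeta)$. A polynomial-time algorithm for either problem then distinguishes satisfiable formulas from far formulas in time $n^{O(1)}=\delta^{-O(\delta N)}$. For small enough $\delta$, this contradicts Gap-ETH.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The results above complete the following picture for the spectral norm and nuclear norm of $\ell\times n\times n$ tensors. For fixed $\ell$, both can be computed to high precision in polynomial time~\cite{HJL22}. For $\ell=O(\ln n)$, both have a PTAS. Under the randomized Gap-ETH, approximation within any constant factor becomes impossible in polynomial time as soon as $\ell/\ln n\to\infty$, and a power of $\ell/\ln n$ must be lost. In this sense, the exhaustive search over a covering of the sphere already reaches the limit of constant-factor approximation.

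Two quantitative questions remain. The first concerns the exponent. Our lower bound $c/(a\ln^2a)$ decreases with the degree $a$ of the running time, so we do not exclude that each fixed power of $\kappa$ is achieved by some polynomial-time algorithm. The second concerns the running time for a fixed accuracy. For a large constant $\kappa$, coverings take time $n^{O(\kappa)}$, whereas Theorem~\ref{thm:main} only forces a degree of order $\ln\kappa/(\ln\ln\kappa)^2$. It would also be useful to derandomize Lemma~\ref{thm:compress}, the only random step of the reduction, so that the deterministic Gap-ETH would suffice against deterministic algorithms.

\end{document}
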